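# On Minimax Optimality of the Voting Random Block Coordinate Method for Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Block coordinate methods see a cost function only through its partial gradients, which may be unreliable. We consider non-convex problems with $q$ blocks, where block $i$ is $L_i$-smooth and its partial gradient is replaced by an arbitrary vector with probability $p_i<1/2$. Let $w_i=L_i/(1-2p_i)^2$ and let $\Delta$ bound the initial optimality gap. Turan, Uribe, Wai and Alizadeh showed that $T$ normalized block steps give an expected gradient norm of at most $\sqrt{2\Delta/T}\sum_i\sqrt{w_i}$. Under the same assumptions, we show that a sequential voting rule achieves $7\sqrt{\Delta\sum_i w_i/T}$. This saves a factor of order up to $q$ in oracle calls. We also prove a lower bound for all randomized algorithms. It matches the new rate up to an absolute constant, including the dependence on every $p_i$, unless a few blocks dominate $\sum_i w_i$.**

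## I. INTRODUCTION

Random block coordinate methods update one group of variables at a time [2]–[4]. With exact partial gradients, they find an $\epsilon$-stationary point in $\mathcal O(\Delta\sum_iL_i/\epsilon^2)$ oracle calls, which is linear in the number of blocks. A single corrupted reply can destroy this guarantee.

Turan, Uribe, Wai and Alizadeh [1] studied the model in which each reply for block $i$ is adversarial with probability $p_i<1/2$. Write $\delta_i=1-2p_i$ for the *margin* of block $i$. Their main theorem states that the normalized random block coordinate method (NRBCM) satisfies

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le\sqrt{\frac{2\Delta}{T}}\sum_{i=1}^q\frac{\sqrt{L_i}}{\delta_i}.\tag{1}$$

For identical blocks this amounts to $\mathcal O(q^2L\Delta/(\delta^2\epsilon^2))$ calls. Robustness thus costs a factor $q$ and a factor $\delta^{-2}$. We show that the first can be removed and that the second cannot.

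The contributions are the following:

- We introduce the voting random block coordinate method (VRBCM), which needs $\mathcal O(\Delta\epsilon^{-2}\sum_iL_i/\delta_i^2)$ calls. There is no logarithmic overhead and no additional assumption.
- We show that the corruption probabilities need not be known, at the price of a doubly logarithmic factor in $1/\delta_i$.
- We prove a lower bound for arbitrary randomized algorithms. For identical blocks, it identifies the complexity as $\Theta(qL\Delta/(\delta^2\epsilon^2))$ whenever $q\ge200\log(1/\delta)$, and up to a power of $\log(e/\delta)$ for every $q\ge3$. It also covers unequal blocks.

**Related work:** The results are connected to (1) optimization with unreliable oracles, (2) voting and sequential tests, and (3) oracle lower bounds.

1) *Unreliable oracles:* To our knowledge, (1) is the best published guarantee for this model. Random corruption is studied for subgradient methods in [5] and for distributed methods in [6]. Upper bounds involving an inverse margin are known for sign methods [7] and noisy comparisons [8]. The framework of [9] tolerates corruption probabilities above $1/2$ but needs function values, and the asynchronous method of [10] relies on a fixed set of honest workers.

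2) *Voting:* Repeating noisy queries is classical [11], and has been used in comparison-based optimization [12] and for adversarial linear systems [13]. Making every vote correct through a union bound would also remove the factor $q$, but would add a logarithmic factor that grows as $\epsilon\to0$. We use the counter of Boyer and Moore [14], with stopping rules in the spirit of Wald [15] and of Darling and Robbins [16]. The new ingredient is that a candidate needs a lead proportional to its norm. Wrong candidates are sometimes accepted, but the damage is charged to the calls spent on them.

3) *Lower bounds:* We borrow gated chains with hidden directions from Carmon et al. [17], which were extended to unbiased noise in [18]. We also use separable sums of hard instances, as in [19], and a smoothed version of the staggered piecewise linear functions that go back to Nemirovski and Yudin [20]. These constructions do not by themselves give the factor $\delta^{-2}$, since one honest reply can reveal an entire hidden direction. Our functions are built so that each partial gradient has only two possible values, given what has already been revealed.

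**Paper Organization:** Section II states the model. Section III presents VRBCM and its guarantees, and Section IV gives the lower bound. Section V concludes. Deferred proofs are in the Appendix.

**Notations.** The norm $\|\cdot\|$ is Euclidean, $[q]=\{1,\dots,q\}$, and $u_+=\max\{u,0\}$. The symbol $\circ$ is the entrywise product. Logarithms are natural unless a base is shown. Constants hidden in $\mathcal O,\Omega,\Theta$ are absolute.

## II. PROBLEM SETUP

Let $f:\mathbb R^d\to\mathbb R$ be continuously differentiable with minimum $f^\star$. We are given a point $x_0$ and a number $\Delta>0$ with $f(x_0)-f^\star\le\Delta$. The variables are split into blocks of dimensions $d_1,\dots,d_q$. We write $I=[U_1\cdots U_q]$ with $U_i\in\mathbb R^{d\times d_i}$, and $\nabla_if=U_i^T\nabla f$.

An oracle call specifies a point $x$ and a block $i$. The reply is

$$v=\begin{cases}\nabla_if(x)&\text{if the call is honest,}\\ \text{an arbitrary vector in }\mathbb R^{d_i}&\text{if the call is corrupted.}\end{cases}\tag{2}$$

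Conditionally on the past and on the current query, the call is corrupted with probability at most $p_i<1/2$. The adversary knows $f$, the algorithm and the past. A corrupted reply may equal the true one, so our results also hold when the probability is exactly $p_i$, as in [1]. We set

$$\delta_i=1-2p_i,\qquad w_i=\frac{L_i}{\delta_i^2},\qquad W=\sum_{i=1}^qw_i,\qquad\Lambda=\sum_{i=1}^qL_i,$$

where the $L_i>0$ are the smoothness constants of Assumption 1 below.

## III. ROBUSTNESS OF THE VOTING RANDOM BLOCK COORDINATE METHOD

Normalization protects against large false gradients, but it also prevents long steps in blocks whose true gradient is large. VRBCM allows a long step once it has enough support. The method works in *rounds*. In each round it queries one block repeatedly at a fixed point, storing a single candidate $h$ and its lead $c$.

---

**Algorithm 1** Voting Random Block Coordinate Method

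**Input:** $x_0$, $T$, $\Delta$, $\{L_i\}$, and positive threshold functions $\{m_i(\cdot)\}$. Set $\tau_i=\sqrt{L_i\Delta/T}$.

1. Draw a block $i$ with probability $L_i/\Lambda$. Set $n=c=0$.
2. **for** $t=0$ to $T-1$ **do**
3. &emsp;Query $(x_t,i)$, receive $v$, and set $n\leftarrow n+1$.
4. &emsp;If $c=0$, set $h\leftarrow v$.
5. &emsp;If $v=h$, set $c\leftarrow c+1$. Otherwise set $c\leftarrow c-1$.
6. &emsp;If $c\ge\max\{m_i(n),\|h\|/\tau_i\}$, *accept* $h$: set $x_{t+1}=x_t-U_ih/L_i$ and start a new round as in line 1. Otherwise set $x_{t+1}=x_t$.
7. **end for**

---

Each iteration makes exactly one oracle call. The analysis uses the smoothness condition of [1].

**Assumption 1.** *For all $i\in[q]$, $x\in\mathbb R^d$ and $h\in\mathbb R^{d_i}$, we have $\|\nabla_if(x+U_ih)-\nabla_if(x)\|\le L_i\|h\|$.*

**Lemma 1** (Block descent [3, Lemma 3.2]). *Under Assumption 1, $f(x+U_ih)\le f(x)+\langle\nabla_if(x),h\rangle+\frac{L_i}2\|h\|^2$.*

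The next lemma describes one round.

**Lemma 2.** *Let $m_i\equiv2/\delta_i$. Condition on the past at the start of a round, including its point $x$ and block $i$. Let $g=\nabla_if(x)$ and let $n$ be the number of calls in the round. Let $\hat h$ be the accepted vector, with $\hat h=g$ if the budget runs out before an acceptance. Then*

$$\mathbb E\|\hat h-g\|^2\le\frac19\|g\|^2+\frac65\tau_i^2\,\mathbb En,\tag{3}$$

$$\mathbb En\le\frac3{\delta_i^2}+\frac{\|g\|}{\delta_i\tau_i}.\tag{4}$$

*Proof:* We drop the index $i$. Let $D_r$ be the number of honest calls minus the number of corrupted calls among the first $r$ calls of the round. Its increments are $\pm1$, with conditional mean at least $\delta$. Since $n\le T$, optional stopping applies at $n$.

After $r$ calls, put $Z_r=c$ if $h=g$ and $Z_r=-c$ otherwise, with $Z_0=0$. Every reply changes $Z$ by $\pm1$, and an honest reply increases it. Hence $Z_r\ge D_r$. On the event $A=\{\hat h\ne g\}$, the acceptance rule therefore gives

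$$-D_n\ge\max\{2/\delta,\ \|\hat h\|/\tau\}.\tag{5}$$

The inequality $\tanh\delta\le\delta$ is equivalent to $\cosh2\delta-\delta\sinh2\delta\le1$, so $e^{-2\delta D_r}$ is a supermartingale. By (5), $\mathbb P(A)\le e^{-4}<1/54$.

The function $\psi(u)=((-u)_+)^2$ is nonincreasing and satisfies $\frac12(\psi(u+1)+\psi(u-1))\le\psi(u)+1$. Thus $\psi(D_r)-r$ is a supermartingale, and (5) gives

$$\mathbb E[\mathbf 1_A\|\hat h\|^2]\le\tau^2\,\mathbb E\psi(D_n)\le\tau^2\,\mathbb En.$$

Now (3) follows from $\|\hat h-g\|^2\le\mathbf 1_A(6\|g\|^2+\frac65\|\hat h\|^2)$.

Finally, $Z_{n-1}<\max\{2/\delta,\|g\|/\tau\}$, since otherwise the round would have ended earlier. Therefore $\delta\,\mathbb En\le\mathbb ED_n\le\mathbb EZ_n\le1+2/\delta+\|g\|/\tau$, which implies (4). ∎

**Theorem 1.** *Suppose that Assumption 1 holds. For every $T\ge1$ and every adversary, Algorithm 1 with $m_i\equiv2/\delta_i$ satisfies*

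$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le7\sqrt{\frac\Delta T\sum_{i=1}^q\frac{L_i}{(1-2p_i)^2}}.\tag{6}$$

*Proof:* We first bound the squared gradients summed over rounds, and then convert this into an average over calls.

Let round $k$ take place at the point $z_k$ and use $n_k$ calls, and put $G_k=\|\nabla f(z_k)\|$. Sums over $k$ run over the rounds that start, so $\sum_kn_k=T$. Let $\mathbb E_k$ denote expectation given the past before the block of round $k$ is drawn. Whether round $k$ starts is determined by this past.

Put $z_{k+1}=z_k-U_i\hat h/L_i$. For an unfinished last round, this point is used only in the analysis. Lemma 1 gives

$$f(z_{k+1})\le f(z_k)+\frac{\|\hat h-\nabla_if(z_k)\|^2-\|\nabla_if(z_k)\|^2}{2L_i}.$$

Apply (3), use $\tau_i^2/L_i=\Delta/T$, and average over $i$:

$$\mathbb E_kf(z_{k+1})\le f(z_k)-\frac{4G_k^2}{9\Lambda}+\frac{3\Delta}{5T}\,\mathbb E_kn_k.$$

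Summing over rounds and using $f\ge f^\star$ yields

$$\mathbb E\sum_kG_k^2\le\frac{9\Lambda}4\Big(\Delta+\frac35\Delta\Big)=3.6\,\Lambda\Delta.\tag{7}$$

Next, (4) and the Cauchy–Schwarz inequality give

$$\mathbb E_kn_k\le\frac1\Lambda\Big(3W+\sqrt{\frac T\Delta}\sum_i\sqrt{w_i}\,\|\nabla_if(z_k)\|\Big)\le\frac1\Lambda\Big(3W+\sqrt{\frac{TW}\Delta}\,G_k\Big).\tag{8}$$

For any $\epsilon>0$,

$$\sum_t\|\nabla f(x_t)\|=\sum_kn_kG_k\le\epsilon T+\sum_kn_k(G_k-\epsilon)_+,$$

and $(G_k-\epsilon)_+\le\min\{G_k^2/(4\epsilon),G_k\}$. Combining this with (7) and (8),

$$\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|\le\epsilon+\frac{2.7\,W\Delta}{\epsilon T}+3.6\sqrt{\frac{W\Delta}T}.$$

Take $\epsilon=\sqrt{2.7\,W\Delta/T}$ and note that $2\sqrt{2.7}+3.6<7$. ∎

Theorem 1 replaces the $\ell_1$ norm of $(\sqrt{w_i})_i$ in (1) by its $\ell_2$ norm. The bound (6) is never more than five times (1), and it is smaller by a factor of order $\sqrt q$ when the $w_i$ are comparable.

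This gap is not an artifact of the analysis in [1]. Take identical blocks, $x_0=0$, $T\ge q^2/\delta^2$ and $\epsilon=(q/\delta)\sqrt{L\Delta/(72T)}$. Let $f$ depend on a single coordinate $u$, with derivative $-\epsilon$ up to $u=\Delta/(2\epsilon)$, after which the derivative rises to zero at rate $L$. The optimality gap is at most $\Delta$. With the step size $\gamma=\sqrt{2\Delta/(TL)}$ of [1], the linear piece ends at $3T\gamma\delta/q$. If corruptions reverse the gradient, then on this piece $u_t$ is a random walk with drift $\gamma\delta/q$ and step variance at most $\gamma^2/q$. By Kolmogorov's inequality it stays there for all $T$ steps with probability at least $3/4$. Hence (1) has the right order for NRBCM.

Both (1) and (6) require bounds on the corruption probabilities as inputs. In VRBCM these enter only through $m_i$, and they can be dispensed with.

**Theorem 2.** *Suppose that Assumption 1 holds. Run Algorithm 1 with $m_i(n)=m(n):=2\sqrt{n(5+2\log\log_2(2n))}$, which does not depend on the $p_i$. Then*

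$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|=\mathcal O\Bigg(\sqrt{\frac\Delta T\sum_{i=1}^q\frac{L_i}{\delta_i^2}\log\log\frac{16}{\delta_i}}\Bigg).$$

Appendix A contains the proof.

## IV. OPTIMALITY OF THE RATE

We now allow any randomized algorithm that makes $T$ adaptive calls, at arbitrary points and blocks, and outputs an arbitrary point $\hat x$.

Let $\mathcal G$ be a nonempty family of disjoint nonempty subsets of $[q]$, called *groups*. For each $G\in\mathcal G$, choose $0<L_G\le\min_{i\in G}L_i$ and $\max_{i\in G}\delta_i\le\delta_G\le1$. Each group must be assigned one of two types, which determines its weight:

- Type A requires $|G|\ge200\log(1/\delta_G)$ and has $V_G=|G|L_G/\delta_G^2$.
- Type B requires $|G|=3$ and has $V_G=L_G/(\delta_G^2\log^6(e/\delta_G))$.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Fix a family as above and let $V=\sum_GV_G$. Let $T\ge T_0$, where $T_0$ depends only on the family and its parameters, and let the block dimensions be sufficiently large in terms of these and $T$. Then for every algorithm there are an adversary and a function $f$ satisfying Assumption 1 and $f(x_0)-f^\star\le\Delta$ such that*

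$$\mathbb E\|\nabla f(\hat x)\|\ge c_0\sqrt{\Delta V/T}.$$

Appendices B and C contain the proof. Let $\mathcal E_T$ be the best worst-case value of $\mathbb E\|\nabla f(\hat x)\|$ achievable with $T$ calls, where the worst case is over dimensions, functions and adversaries. Returning a uniformly random iterate of VRBCM shows that $\mathcal E_T\le7\sqrt{\Delta W/T}$. Write $\delta_{\min}=\min_i\delta_i$ and $w_{\max}=\max_iw_i$.

**Corollary 1.** *For all sufficiently large $T$, we have $\mathcal E_T=\Theta(\sqrt{\Delta W/T})$ in each of the following cases:*

1) *The blocks have identical parameters and $q\ge200\log(1/\delta)$.*
2) *All $p_i\le0.49$, with $q$ and the $L_i$ arbitrary.*
3) *$W\ge Cw_{\max}\log^2(e/\delta_{\min})$, for a suitable absolute constant $C$.*

*Moreover, for any $q\ge3$ identical blocks, $\mathcal E_T=\Omega\big(\sqrt{\Delta W/T}/\log^3(e/\delta)\big)$.*

*Proof:* For 1), use a single group of type A. For 2), use singletons of type A with $\delta_G=1$, so that $V=\Lambda\ge\delta_{\min}^2W$. For the last statement, use $\lfloor q/3\rfloor$ groups of type B.

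For 3), classify the blocks by the integers $a$ and $b\ge0$ for which $L_i\in[2^a,2^{a+1})$ and $\delta_i\in(2^{-b-1},2^{-b}]$. Put $L_G=2^a$ and $\delta_G=2^{-b}$, so that $2^{a+2b}\le w_i\le8\cdot2^{a+2b}$. Discard the classes that are too small for type A. Each has $\mathcal O(b)$ members. For fixed $b$, a geometric sum over $a$ shows that they contribute $\mathcal O(b\,w_{\max})$ to $W$. Summing over $b\le\log_2(1/\delta_{\min})$ gives at most $W/2$ when $C$ is large. The remaining classes have $V\ge W/16$. ∎

## V. CONCLUSIONS

A voting rule whose threshold grows with the norm of the candidate finds an $\epsilon$-stationary point in $\mathcal O(\Delta\epsilon^{-2}\sum_iL_i/(1-2p_i)^2)$ calls. Under the conditions of Corollary 1, no algorithm improves this dimension-free bound by more than a constant factor.

The lower bound leaves open the dependence on vanishing margins when one or two blocks dominate $W$. In addition, VRBCM uses the fact that honest replies to the same query are identical, as they are in (2). Extending it to noisy honest replies is a natural next step.

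## REFERENCES

[1] B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, "On robustness of the normalized random block coordinate method for non-convex optimization," in *IEEE CDC*, 2021.

[2] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, vol. 22, 2012.

[3] A. Beck and L. Tetruashvili, "On the convergence of block coordinate descent type methods," *SIAM J. Optim.*, vol. 23, 2013.

[4] A. Patrascu and I. Necoara, "Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization," *J. Global Optim.*, vol. 61, 2015.

[5] B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, "On robustness of the normalized subgradient method with randomly corrupted subgradients," arXiv:2009.13725.

[6] B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, "Robust distributed optimization with randomly corrupted gradients," arXiv:2106.14956.

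[7] M. Safaryan and P. Richtárik, "Stochastic sign descent methods: New algorithms and better theory," in *ICML*, 2021.

[8] T. El Bakkali, R. Bouftini, Q. Zhang, and O. Saadi, "Noisy pairwise-comparison random search for smooth nonconvex optimization," arXiv:2601.21166.

[9] K. Scheinberg and M. Xie, "Stochastic adaptive optimization with unreliable inputs: A unified framework for high-probability complexity analysis," arXiv:2511.19411.

[10] A. K. Paul *et al.*, "Adversary-robust learning from fully asynchronous directional derivative estimates," arXiv:2605.09337.

[11] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, 1994.

[12] A. Saha, T. Koren, and Y. Mansour, "Dueling convex optimization," in *ICML*, 2021.

[13] L. Huang, X. Li, and D. Needell, "Randomized Kaczmarz in adversarial distributed setting," arXiv:2302.14615.

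[14] R. S. Boyer and J S. Moore, "MJRTY: A fast majority vote algorithm," in *Automated Reasoning: Essays in Honor of Woody Bledsoe*, 1991.

[15] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, vol. 16, 1945.

[16] D. A. Darling and H. Robbins, "Iterated logarithm inequalities," *Proc. Natl. Acad. Sci. USA*, vol. 57, 1967.

[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," arXiv:1710.11606.

[18] Y. Arjevani *et al.*, "Lower bounds for non-convex stochastic optimization," arXiv:1912.02365.

[19] D. Zhou and Q. Gu, "Lower bounds for smooth nonconvex finite-sum optimization," arXiv:1901.11224.

[20] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

## APPENDIX

### A. Proof of Theorem 2

We revisit Lemma 2. A false acceptance now requires $-D_r\ge m(r)$ for some $r$. For $2^{k-1}\le r<2^k$ we have $m(r)^2\ge2^{k+1}(5+2\log k)$. The process $-D_r$ is a supermartingale with increments $\pm1$, so the maximal Azuma–Hoeffding inequality gives

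$$\mathbb P(A)\le\sum_{k\ge1}e^{-5}k^{-2}<1/54.$$

Hence (3) holds unchanged.

The function $m(r)$ increases and $m(r)/r$ decreases. Put $r_0=\lceil C\delta^{-2}\log\log(16/\delta)\rceil$. For a large absolute constant $C$ we have $m(r_0)\le\delta r_0/2$, and therefore $m(r)\le\delta(r+r_0)/2$ for all $r$. As before, $\delta\,\mathbb En\le1+\mathbb Em(n)+\|g\|/\tau$, so

$$\mathbb En\le r_0+\frac2\delta+\frac{2\|g\|}{\delta\tau}.$$

Thus (7) still holds, and (8) holds up to an absolute factor with $W$ replaced by $\sum_iw_i\log\log(16/\delta_i)$. The last step of the proof of Theorem 1 gives the claim. ∎

### B. Proof of Theorem 3

We may assume $x_0=0$. Each group receives a chain of stages. Passing a stage requires learning a random *key*, about which each call reveals one noisy bit. A random *password* keeps each stage inactive until the previous one is passed.

**1) Elementary functions.** Let $s(z)=\sin^2(\pi z/2)$ on $[0,1]$, with $s=0$ to the left and $s=1$ to the right. Then $0\le s'\le2$ and $s'$ is $5$-Lipschitz. Put

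$$a(z)=s(z+1/2),\qquad\chi(z)=s(10z-6).$$

Thus $\chi(z)=0$ for $z\le0.6$ and $\chi(z)=1$ for $z\ge0.7$. We use three facts.

- **(F1)** If $a(z)<0.85$ and $\kappa\ge1$, then $2z-\kappa a'(z)\le-1/2$. Indeed, $a(1/4)>0.85$ forces $z<1/4$, while $a'\ge1$ on $[-1/4,1/4]$ and $a'\ge0$ everywhere.
- **(F2)** If numbers in $[0,1]$ have a mean $\mu$ with $\chi(\mu)<1$, then more than one sixth of them are below $0.85$. This holds because $\frac56\cdot0.85>0.7$.
- **(F3)** For fixed $z\in\mathbb R^m$ and uniform $\xi\in\{\pm1\}^m$, we have $\chi(\frac1m\sum_ka(\xi_kz_k))>0$ with probability at most $e^{-m/50}$. This is Hoeffding's inequality, since $a(z)+a(-z)=1$.

**2) Locks.** A *lock* on $n$ blocks has a key length $K$ and constants $\ell\ge1$ and $\nu>0$. Block $i$ holds a scalar $\alpha_i\in[0,1]$ and a vector $y_i$. The lock consists of a positive definite quadratic form $R(y)$ and, for each key $\sigma\in\{\pm1\}^K$, continuously differentiable functions $H_i^\sigma(\alpha_i,y_i)\ge0$ and $\Gamma^\sigma(\alpha,y)\in[0,1]$. They must satisfy the following.

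- **(P1)** The functions $H_i^\sigma$ and $\Gamma^\sigma$ are nondecreasing in each $\alpha_i$ and vanish at $\alpha=0$, and $n+\sum_iH_i^\sigma\le5K$. As functions of $(\alpha_i,y_i)$, both $H_i^\sigma$ and $n\Gamma^\sigma$ are $\ell$-Lipschitz, and $R$, $H_i^\sigma$ and $n\Gamma^\sigma$ have $\ell$-Lipschitz gradients.
- **(P2)** At each point, $\nabla H_i^\sigma$ takes at most two values as $\sigma$ varies.
- **(P3)** At each point, $\Gamma^\sigma>0$ for at most a fraction $e^{-K/50}$ of the keys.
- **(P4)** Whenever $\Gamma^\sigma(\alpha,y)<1$ and $\kappa\ge0$,
$$|\{i:\alpha_i<1\}|+\Big\|\nabla_y\Big(R-\sum_iH_i^\sigma-\kappa\Gamma^\sigma\Big)\Big\|^2\ge\nu.$$

**Lemma 3.** *(A) For every $n$ there is a lock with $K=n$ and $\nu/\ell=\Omega(n)$. (B) For $n=3$ and every $K\ge1$ there is a lock with $\nu/\ell=\Omega(K^{-6})$.*

Appendix C proves this lemma. A group of type A uses lock (A) with $n=|G|$. A group of type B uses lock (B) with $K=\lceil200\log(e/\delta_G)\rceil$. In both cases,

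$$\delta_G^{-2}\le e^{K/100},\qquad\frac{L_G\,\nu}{\delta_G^2\,\ell}=\Omega(V_G).\tag{9}$$

**3) The chain.** Fix a group and integers $N,m$, chosen below. For $j\in[N]$, draw independent uniform keys $\sigma_j\in\{\pm1\}^K$ and passwords $\xi_j\in\{\pm1\}^m$. Block $i$ holds variables $u_{j,i}\in\mathbb R^m$ and $y_{j,i}$ for each $j$. Define

$$\theta_{j,i}=\frac1m\sum_{k=1}^ma(\sqrt m\,\xi_{j,k}u_{j,i,k}),\qquad\alpha_{j,i}=\chi(\theta_{j,i}),\qquad\Gamma_j=\Gamma^{\sigma_j}(\alpha_j,y_j).$$

Put $\Gamma_0=1$, $P_j=\Gamma_{j-1}\sum_i\theta_{j,i}$ for $j\in[N]$, and $P_{N+1}=0$. Let

$$F_J=\sum_{j=1}^N\big(\|u_j\|^2+R(y_j)\big)-\sum_{j=1}^J\Big(P_j+\sum_iH_i^{\sigma_j}(\alpha_{j,i},y_{j,i})\Big),\qquad F=F_N.$$

The function $F$ is coercive, and (P1) gives $F(0)-\min F\le5KN$.

Each $\theta_{j,i}$ is $2$-Lipschitz with a $5$-Lipschitz gradient, regardless of $m$. Write $P_j=(n\Gamma_{j-1})(\frac1n\sum_i\theta_{j,i})$. By (P1) and the chain and product rules, each summand of $F$ is $\mathcal O(\ell)$-smooth in each block. The summands with even $j$ involve disjoint sets of variables, as do those with odd $j$. Hence $F$ is $C_1\ell$-smooth in each block, for an absolute constant $C_1$.

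We claim that

$$\Gamma_N<1\quad\Longrightarrow\quad\|\nabla F\|^2\ge\nu/24.\tag{10}$$

Take the first $j$ with $\Gamma_j<1$, so that $\Gamma_{j-1}=1$. With $z=\sqrt m\,\xi_{j,k}u_{j,i,k}$, the monotonicity in (P1) gives

$$\xi_{j,k}\frac{\partial F}{\partial u_{j,i,k}}=\frac{2z-\kappa'a'(z)}{\sqrt m}\quad\text{for some }\kappa'\ge1.$$

By (F1) and (F2), $\|\nabla_{u_{j,i}}F\|^2\ge1/24$ whenever $\alpha_{j,i}<1$. Moreover, $\nabla_{y_j}F$ is the gradient in (P4), with $\kappa=\sum_i\theta_{j+1,i}$ if $j<N$ and $\kappa=0$ otherwise. This proves (10).

**4) Scaling.** For each group set

$$\omega_G=\frac{V_G}V,\qquad Q=\frac K{1200\,\delta_G^2},\qquad N=\Big\lceil\frac{16\,\omega_GT}Q\Big\rceil.$$

Choose $T_0$ so that $\omega_GT_0\ge\max\{1,Q\}$ for every group. Then $N\le17\omega_GT/Q$. Let

$$f_G(x)=\lambda F(x/\rho),\qquad\lambda=\frac{\omega_G\Delta}{5KN},\qquad\rho^2=\frac{C_1\ell\lambda}{L_G}.$$

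Let $f=\sum_Gf_G$, constant in all unused coordinates. This function satisfies Assumption 1, attains its minimum, and has $f(0)-f^\star\le\Delta$. By (9) and (10), there is an absolute constant $c_1>0$ such that

$$\Gamma_N<1\quad\Longrightarrow\quad\|\nabla f_G\|^2\ge\frac{\lambda L_G\nu}{24C_1\ell}\ge c_1\frac{\Delta V_G}T.\tag{11}$$

From now on, calls to a group are described in its unscaled variables.

**5) The adversary.** We first define an *ideal* oracle. Each group has a counter $J$, initially $1$. A call $(x,i)$ to the group is handled as follows.

- If $J=N+1$, the group is *finished*, and the reply is $\nabla_iF(x)$.
- If $J\le N$ and $\Gamma_J(x)>0$, the reply is $\nabla_i(F_J-P_{J+1})(x)$. Stage $J$ is then *completed*, and $J$ increases by one.
- Otherwise, (P2) gives $\nabla_iF_J(x)=v_B$ for some sign $B$. Here the two possibly equal vectors $v_+,v_-$ depend only on the call, on $\sigma_1,\dots,\sigma_{J-1}$ and on $\xi_1,\dots,\xi_J$. The reply is $v_{B\zeta}$, where $\zeta$ is a fresh random sign with mean $\delta_G$.

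Blocks outside all groups return zero. After the algorithm stops, we append one call at $\hat x$ to each group.

Call the run *bad* if some call to a group with counter $J$ has $\alpha_{j,i'}>0$ for some $j>J$ and some block $i'$ of that group. The replies preceding a call with counter $J<j$ do not use $\xi_j$. By (F3) and a union bound,

$$\mathbb P(\text{bad})\le(T+1)\,e^{-m/50}\sum_G|G|N_G,$$

where $N_G$ is the value of $N$ for group $G$. Choose $m$ so that this is at most $1/8$.

At a call that is not bad, $\alpha_j=0$ for all $j>J$, so all the terms omitted by the ideal oracle vanish. These terms are nonnegative and differentiable, so their gradients vanish too. The reply is therefore the true $\nabla_iF(x)$, except possibly when $\zeta=-1$.

The *real* adversary keeps the same counters and corrupts a call exactly when the third case occurs with $\zeta=-1$. It then returns $v_{-B}$. This is admissible because $(1-\delta_G)/2\le p_i$. With shared randomness, the real and ideal runs coincide unless the ideal run is bad. It remains to analyze the ideal run.

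**6) The cost of a stage.** Call a stage *fast* if it is completed using at most $Q$ calls to its group. We show that each stage $j$ is fast with probability at most $1/4$.

Condition on all randomness except $\sigma_j$ and the signs $\zeta$ of this stage. The run before the stage does not depend on these variables. While the stage lasts, its $k$-th call is a function of the signs $O_1,\dots,O_{k-1}$, where $O_l=B_l\zeta_l$.

Let $r=\lfloor Q\rfloor$. Define $r$ such calls and signs by continuing to apply the third rule even if $\Gamma_j>0$. If the run ends, pad it with fixed dummy calls. This changes nothing before the stage is completed.

Relative to the uniform law, $(\sigma_j,O_1,\dots,O_r)$ has density $\prod_{k\le r}(1+\delta_GO_kB_k)$. Since $B_k$ depends only on $\sigma_j$ and $O_1,\dots,O_{k-1}$, this density has second moment $(1+\delta_G^2)^r$ under the uniform law. Under that law the calls are independent of $\sigma_j$, so by (P3) one of them has $\Gamma_j>0$ with probability at most $re^{-K/50}$. The Cauchy–Schwarz inequality and (9) give

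$$\mathbb P(\text{fast})^2\le Qe^{-K/50}e^{\delta_G^2Q}\le\frac K{1200}e^{-K/200}\le\frac1{6e}<\frac1{16}.$$

**7) Conclusion.** Let $M_G$ be the number of calls the algorithm makes to $G$, so that $\sum_GM_G\le T$. At most $(M_G+1)/Q$ completed stages of $G$ are not fast. Markov's inequality for the number of completed stages gives

$$\mathbb P(G\text{ finished})\le\frac14+\frac{\mathbb EM_G+1}{NQ}\le\frac5{16}+\frac{\mathbb EM_G}{16\,\omega_GT}.$$

Hence $\sum_G\omega_G\,\mathbb P(G\text{ finished})\le3/8$. The random variable

$$X=\mathbf 1\{\text{not bad}\}\sum_G\omega_G\mathbf 1\{G\text{ not finished}\}\in[0,1]$$

therefore has $\mathbb EX\ge1/2$.

If the run is not bad and $G$ is not finished after its appended call, then $\Gamma_N=0$ at $\hat x$. By (11), the output of the real run satisfies $\|\nabla f(\hat x)\|^2\ge c_1(\Delta V/T)X$. Since $\sqrt X\ge X$,

$$\mathbb E\|\nabla f(\hat x)\|\ge\tfrac12\sqrt{c_1\Delta V/T}.$$

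This is an average over keys and passwords, so it holds for some fixed choice of them. ∎

### C. Proof of Lemma 3

**1) Lock (A).** Each block holds one bit of the key. Let $y_i\in\mathbb R$ and

$$R=\|y\|^2,\qquad H_i^\sigma=\alpha_i\,a(\sigma_iy_i),\qquad\Gamma^\sigma=\chi\Big(\frac1n\sum_iH_i^\sigma\Big).$$

Property (P1) holds with $\ell=\mathcal O(1)$. Property (P2) holds because $H_i^\sigma$ depends only on $\sigma_i$, and (P3) follows from (F3) and $\alpha_i\le1$.

If $\Gamma^\sigma<1$, then (F2) gives more than $n/6$ blocks with $H_i^\sigma<0.85$. Each of them either has $\alpha_i<1$ or, by (F1), contributes at least $1/4$ to the squared gradient in (P4). Thus $\nu=n/24$ is valid.

**2) Lock (B).** For $\alpha\in[0,1]$ and $z\in\mathbb R^K$, put $z_0=3K\alpha$ and define the soft minima

$$b_k(\alpha,z)=-\frac16\log\sum_{l=0}^ke^{-6(z_l-k+l)},\qquad0\le k\le K.$$

Then $b_0=z_0$ and $e^{-6b_k}=e^{-6(b_{k-1}-1)}+e^{-6z_k}$. Consequently,

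$$\min\{b_{k-1}-1,z_k\}-\tfrac18<b_k<\min\{b_{k-1}-1,z_k\}.\tag{12}$$

Let $y_1,y_2,y_3\in\mathbb R^K$, $z^i=\sigma\circ y_i$ and $\eta=1/(20K^2)$. With all sums over $k\in[K]$, define

$$H_1^\sigma=\sum_ks(b_k(\alpha_1,z^1)),\qquad H_2^\sigma=\sum_{k:\sigma_k=1}a(b_k(\alpha_2,z^2)),\qquad H_3^\sigma=\sum_{k:\sigma_k=-1}a(b_k(\alpha_3,z^3)),$$

$$\Gamma^\sigma=s(2b_K(\alpha_1,z^1)),\qquad R=\eta\|y_1\|^2+\frac{500}\eta\big(\|y_2-y_1\|^2+\|y_3-y_1\|^2\big).$$

*Property (P1).* In the variables $(z_0,\dots,z_k)$, the gradient of $b_k$ is a probability vector and its Hessian has norm at most $6$. By (12), consecutive $b_k$ differ by more than $1$. So near any point, at most one term of each $H_i^\sigma$ is nonconstant. It follows that $\nabla_{y_i}H_i^\sigma$ has norm at most $2$ and is $17$-Lipschitz in $y_i$. Accounting for $\alpha_i$, $\Gamma^\sigma$ and $R$ gives $\ell=\mathcal O(K^2)$. Monotonicity is clear, and $\sum_iH_i^\sigma\le2K$. At $\alpha=0$ we have $b_k<-1$ for $k\ge1$, so all the $H_i^\sigma$ and $\Gamma^\sigma$ vanish.

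*Property (P2).* Fix a block and a point $(\alpha,y)$ in it. Call a term *active* for a key if its outer derivative is nonzero. A key with no active term has zero gradient. Suppose that term $k$ is active for $\sigma$ and term $k'\ge k$ is active for $\sigma'$. It suffices to show that $k=k'$ and that the keys agree up to position $k$, since their gradients are then equal.

In block 1, activity means $0<b_k<1$. By (12), both keys agree with the signs of $y$ up to position $k$. They thus have the same $b_k$, and $k'>k$ would force $b_k>1$.

In blocks 2 and 3, activity means $|b_k|<1/2$. By (12), both keys agree with the signs of $y$ before position $k$. If $k'=k$, then $\sigma_k=\sigma_k'$ by the definition of the block. If $k'>k$, then $b_k>1/2$ for $\sigma'$, so $\sigma'_ky_k>1/2$. Since $\sigma_ky_k>-1/2$, we get $\sigma_k=\sigma_k'$. The keys then have the same $b_k$, a contradiction.

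*Property (P3).* If $\Gamma^\sigma>0$, then every entry of $z^1$ is positive by (12). This holds for at most one of the $2^K$ keys.

*Property (P4).* We take $\nu=(\eta/20)^2$, which gives $\nu/\ell=\Omega(K^{-6})$. We may assume that all $\alpha_i=1$. Suppose that $\Gamma^\sigma<1$ and that the gradient in (P4) has norm below $\eta/20$. We work in the coordinates $z^i$, in which $R$ has the same form, and write $z=z^1$ and $b_k=b_k(1,z)$.

The gradients in blocks $i=2,3$ give $\|z^i-z\|\le3\eta/1000$. Add the three block gradients and replace $z^2,z^3$ by $z$. The coupling terms cancel, and the replacement costs at most $2\cdot17\cdot3\eta/1000$. The term $-\kappa\nabla\Gamma^\sigma$ is entrywise nonpositive. Since $\sqrt3/20+0.102<1/4$, we obtain

$$2\eta z_l-\sum_{k=1}^K(s'+a')(b_k)\frac{\partial b_k}{\partial z_l}\ge-\frac\eta4\qquad\text{for all }l\in[K].\tag{13}$$

All terms of the sum are nonnegative, so $z_l\ge-1/8$ for every $l$.

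We have $b_0=3K$, and $\Gamma^\sigma<1$ means $b_K<1/2$. Let $k\ge1$ be the first index with $b_k<3/4$. By (12), $b_k>-3/8$. On $[-3/8,3/4]$ we have $s'+a'\ge\frac\pi2\sin\frac\pi8>\frac12$.

The derivatives $\partial b_k/\partial z_l=e^{-6(z_l-k+l-b_k)}$, $0\le l\le k$, sum to one. So one of them is at least $1/(K+1)\ge1/(2K)$. For that index,

$$z_l\le b_k+K+\tfrac16\log(K+1)<2K,$$

and in particular $l\ne0$. The left side of (13) is then at most

$$4K\eta-\frac1{4K}=-\frac1{20K}<-\frac\eta4,$$

a contradiction. ∎
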